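# Minimax Rates for Entropy-Based Causal Inference under the Additive Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Kpotufe, Sgouritsa, Janzing and Schölkopf (2014) showed that comparing sums of entropies consistently recovers the causal direction under the Additive Noise Model. They doubted that rates exist under their assumptions, and suggested that lighter noise tails speed up convergence. We determine the optimal rates under those assumptions. If the noise density decays like $|t|^{-\alpha}$ with $\alpha\ge3$, no estimator of their score converges faster than $n^{-(\alpha-1)/(5\alpha)}$, and their own procedure attains this rate, both up to logarithmic factors. The direction is much easier to learn than the score. Among procedures that control the probability of a wrong orientation, the smallest detectable score is of exact order $n^{-2/5}$, for every tail exponent.

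## 1 Introduction

Two dependent variables cannot be oriented by conditional independence. The Additive Noise Model breaks the symmetry by postulating that the effect is a function of the cause plus independent noise. Such a representation typically exists in one direction only (Shimizu et al., 2006; Hoyer et al., 2009; Zhang & Hyvärinen, 2009).

Several resulting procedures are known to be consistent. Kpotufe et al. (2014) treated entropy scores, Bühlmann et al. (2014) and Nowzohour & Bühlmann (2016) treated likelihood scores, and Mooij et al. (2016) treated a kernel dependence score.

Quantitative guarantees have required more. For Gaussian noise, Jakobsen et al. (2022) let the gap between scores vanish more slowly than $n^{-1/2}$, provided the causal regression error is of smaller order than the gap. Wornbard et al. (2026) obtain root-$n$ inference for a kernel measure of residual dependence, given rates for the nuisance estimators. For a directly observed variable with a compactly supported Lipschitz density, entropy can be estimated at rate $n^{-1/2}$ (Han et al., 2020). These results give neither a rate nor a sharp lower bound for the entropy score in the setting of Kpotufe et al., who left the existence of rates open. We supply both.

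### 1.1 Entropy-Based Inference

The procedures in question regress each variable on the other. For each direction they add the entropy of the input to the entropy of the residual, and they prefer the direction with the smaller sum. They abstain if the two sums are close. We ask how fast the difference of the sums can be estimated, and how small it can be before every procedure has to abstain.

### 1.2 Towards Rates: Main Difficulties

Kpotufe et al. pointed to the roughness of the anticausal regression $g(y)=\mathbb E[X\mid Y=y]$ as the obstacle to rates. This roughness turns out to determine the rate.

Informally, consider a region where the density of $Y$ is about $u$. There $g$ can have slope $1/u$, so it can be learned only to accuracy $(nu^2)^{-1/3}$. In the same region the conditional density of $X$ can be a comb with period $u$. The entropy of $X-g(Y)$ then depends on whether subtracting $g$ aligns the combs that belong to different $y$. The data cannot reveal this once $(nu^2)^{-1/3}\ge u$, that is, once $u\le n^{-1/5}$. The tail of the noise determines how much probability such a region can carry.

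The difficulty in proving this is that $g$ is not a free parameter. The combs and their displacements must both be produced by a single noise density, acting in the causal direction.

## 2 Preliminaries

### 2.1 Setup and Notation

We write $H$ for differential entropy, $I$ for mutual information, $p_Z$ for the density of $Z$, and $p(x,y)$ for the joint density. The Hellinger distance is $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$.

**Definition 1.** Fix $\alpha>1$ and $L\ge1$. The class $\mathcal P$ consists of the laws of $(X,Y)$ such that $Y=f(X)+\eta$, with $\eta$ independent of $X$, and

- $|X|\le1$ and $|f|\le L$;
- $f$, $p_X$ and $p_\eta$ are $L$-Lipschitz on $\mathbb R$;
- $\mathbb E\eta=0$, $\mathbb E\eta^2\le L$, and $p_\eta(t)\le L(1+|t|)^{-\alpha}$ for all $t$.

The class $\mathcal Q$ is obtained by exchanging $X$ and $Y$. A law in $\mathcal P$ is *identifiable* if $X-g'(Y)$ depends on $Y$ for every function $g'$, and likewise for $\mathcal Q$.

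These are the conditions of Assumption 2 of Kpotufe et al., with the constants named and the support of the cause normalized. Put
$$\bar\alpha=\max\{\alpha,3\},\qquad \gamma=1-1/\bar\alpha\in[2/3,1).$$
The value 3 comes from the bound on the variance.

Throughout, $n$ is sufficiently large. Positive constants $c,C$ may depend on $\alpha$, $L$ and an error level $\beta\in(0,1/2)$. The lower bounds assume that $L$ exceeds a constant depending only on $\alpha$.

## 3 Causal Inference Procedures

### 3.1 Main Intuition

For $P\in\mathcal P$, let $g(y)=\mathbb E[X\mid Y=y]$ and $\xi=X-g(Y)$. The *score* is
$$G(P)=H(Y)+H(\xi)-H(X)-H(\eta).$$

**Lemma 1** (Kpotufe et al., 2014, Lemma 1). *For $P\in\mathcal P$ we have $G(P)=I(\xi;Y)$.*

Thus $G(P)=0$ exactly when the conditional laws of $X$ given $Y$ are translates of one another, that is, when $P$ is not identifiable.

### 3.2 Meta-Algorithm

The meta-algorithm of Kpotufe et al. computes an estimate $G_n$ from $n$ i.i.d. observations. It outputs $X\to Y$ if $G_n\ge\tau_n$, outputs $Y\to X$ if $G_n\le-\tau_n$, and abstains otherwise. We use the following instance of their decoupled version.

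> On half of the sample, fit box-kernel regressors $f_n$ and $g_n$ with bandwidth $n^{-2/5}$, returning $0$ on empty windows. On the other half, form kernel density estimates of $X$, $Y$, $Y-f_n(X)$ and $X-g_n(Y)$. Use bandwidth $n^{-1/5}$ and a kernel that is a bounded probability density on $[-1,1]$. Obtain $G_n$ from the entropies of these four estimates.

Our lower bounds apply to arbitrary procedures, which we assess as follows.

**Definition 2.** A procedure is *$\beta$-sound* if, under every identifiable law in $\mathcal P$ or $\mathcal Q$, it outputs the wrong direction with probability at most $\beta$. It *detects the score $\Delta$* if it outputs $X\to Y$ with probability at least $1-\beta$ whenever $P\in\mathcal P$ and $G(P)\ge\Delta$, and symmetrically for $\mathcal Q$.

## 4 Technical Overview of Results

| Task | Lower bound | Upper bound |
|---|---|---|
| Error in estimating the score | $c\,(n\log^2n)^{-\gamma/5}$ (Theorem 1) | $C\,n^{-\gamma/5}\log n$ (Theorem 2) |
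| Smallest score a sound procedure detects | $c\,n^{-2/5}$ (Theorem 3) | $C\,n^{-2/5}$ (Theorem 4) |

The first line confirms the suggested effect of the tail. The exponent equals $2/15$ for $\alpha\le3$ and then increases strictly towards $1/5$. It never approaches the exponent $1/2$ of ordinary entropy estimation. The loss comes from the anticausal residual, and it persists when $f$ and $P_X$ are known.

The second line shows that estimating the score accurately is a wasteful way to justify a decision. Sound detection of a score $\Delta$ takes $\Theta(\Delta^{-5/2})$ observations, whereas estimation to accuracy $\Delta$ takes $\Delta^{-5/\gamma+o(1)}$.

We use standard statistical tools. Theorem 1 uses priors with matching moments, as in Lepski et al. (1999) and Cai & Low (2011). Theorem 3 uses Ingster's random-sign method (Ingster & Suslina, 2003). Theorem 4 uses robust Hellinger estimation (Birgé, 2006) and the usual quadratic estimate of an $L_2$ norm. The new ingredients are the two comb constructions, and the local comparison of a likelihood fit with the regression function in Theorem 4.

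## 5 Analysis

We start with two lemmas, proved in Appendix A.

**Lemma 2** (Induced densities). *Let $P\in\mathcal P$.*

1. *The density $p_Y$ is $L$-Lipschitz. Where it is positive, $|g(y)-g(y')|\le2L|y-y'|/p_Y(y)$.*
2. *For $s>0$ we have $\int\min\{s,p_Y\}\le Cs^\gamma$.*
3. *For any functions $g_1,g_2$, the density of $X-g_1(Y)$ is at most $C$, and*
$$\|p_{X-g_1(Y)}-p_{X-g_2(Y)}\|_1\le C\int\min\{|g_1-g_2|,p_Y\}\,dy.$$
4. *For any function $f_1$ we have $\|p_{Y-f_1(X)}-p_\eta\|_1\le C(\mathbb E|f_1(X)-f(X)|)^\gamma$.*

Bounds of the next type are known; see Ghourchian et al. (2017).

**Lemma 3** (Continuity of entropy). *Let $p,q$ be densities on $\mathbb R$ whose suprema and second moments are at most $M\ge6$. If $\|p-q\|_1\le\epsilon\le2$, then $|H(p)-H(q)|\le C\epsilon\log(M/\epsilon)$.*

Both lower bounds use three fixed, smooth, even functions.

- $\kappa$ is a probability density that is positive exactly on $(-\frac1{10},\frac1{10})$.
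- $\chi$ takes values in $[0,1]$, is supported on $[-\frac14,\frac14]$, and equals $1$ on $[-\frac18,\frac18]$.
- $\psi$ takes values in $[-1,1]$, is supported on $[-1,1]$, and has integral zero. It equals $1$ on $[-\frac14,\frac14]$ and is negative on $(\frac12,1)$.

Let $\mu_0(x)=\frac12\kappa(x+\frac12)+\frac12\kappa(x-\frac12)$. We call its two components the left and right clusters.

### 5.1 Lower Bound for Estimating the Score

**Theorem 1.** *For every estimator $\hat G$ based on $n$ observations, there is an identifiable $P\in\mathcal P$ under which*
$$|\hat G-G(P)|\ge c\,(n\log^2n)^{-\gamma/5}$$
*with probability at least $1/3$. This holds even if $f$ and $P_X$ are fixed and known.*

**Construction.** Let $p_X=\mu_0$. Let $f$ be smooth and compactly supported, with $f=0$ on the left cluster and $f(x)=x$ on the right cluster. For a small constant $c_0$, put
$$D=2\lceil\log n\rceil,\qquad r=c_0(nD^2)^{-1/5},\qquad w=rD,\qquad \ell=rw,$$
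$$T=r^{-1/\bar\alpha},\qquad m=rT=r^\gamma.$$

The base noise density consists of a bulk and a long comb:
$$\rho_0(t)=a_0\kappa(t)+r\sum_{i\in\mathbb Z:\ 2\le|ir|\le T}\chi(t/r-i).$$
The comb has mass $O(m)$, and $a_0$ normalizes the total.

Choose $k\asymp T/\ell$ disjoint intervals $B_j=[y_j-\ell,y_j+\ell]\subset[5,T-3]$, each inside the flat top $\{|t/r-i|\le\frac18\}$ of a tooth. Write $\psi_j(y)=\psi((y-y_j)/\ell)$, $\chi_0=\int\chi\in[\frac14,\frac12]$, and $A=(1+\chi_0)^2/\chi_0$. For $z\in\{-D/2,\dots,D/2\}^k$, define
$$a_z=\frac r2\sum_jz_j\psi_j,\qquad \rho_z=\rho_0-Ar\,a_z.$$
Let $P_z$ be the model with noise density $\rho_z$, and let $g_z$ be its anticausal regression.

We have $|a_z|\le w\to0$, so $\rho_z\ge0$. The perturbation preserves mass and mean, and its slope is $O(rw/\ell)=O(1)$. The tail and variance conditions hold because $r\le T^{-\alpha}$ and $rT^3\le1$. Hence $P_z\in\mathcal P$.

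Given $Y$ near $0$, the cause lies in one cluster. Given $Y\in B_j$, it can lie in either. Hence $P_z$ is identifiable.

The first step is to show that the perturbation acts as a displacement of the residual by $a_z$. Put
$$\Gamma(v)=\frac{\chi_0-v}{2(\chi_0+v)},\qquad\text{so that}\quad \Gamma'(1)=-\frac1A,\quad \Gamma(1)\in[-\tfrac3{10},-\tfrac16].$$
Let $\bar g=\Gamma(1)$ on $\bigcup_jB_j$ and $\bar g=g_0$ elsewhere. Let $q_z$ be the density of $X-\bar g(Y)-a_z(Y)$ under the unperturbed law $P_0$.

**Lemma 4.** *Uniformly in $z$, we have $G(P_z)=H(q_z)+b_n+o(m)$, where $b_n$ does not depend on $z$.*

*Proof.* The joint density does not depend on $z$ when $y\notin[4,T-2]$. So fix $y\in[4,T-2]$. The left cluster contributes $\rho_z(y)/2$ to $p_Y(y)$, and contributes $-\rho_z(y)/4$ to $\int xp(x,y)\,dx$.

On the right cluster, $\rho_z(y-x)$ is integrated against a fixed smooth function of $x$. On the relevant range, $\rho_0-r\chi_0$ is $r$-periodic with mean zero, so it has a second antiderivative of size $O(r^3)$. The function $ra_z$ has a first antiderivative of size $O(rw\ell)=O(r^3)$. Integrating by parts, the two contributions of the right cluster are $r\chi_0/2+O(r^3)$ and $r\chi_0/4+O(r^3)$. Therefore
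$$g_z(y)=\Gamma(\rho_z(y)/r)+O(r^2).$$

We have $\rho_z/r=1-Aa_z$ on the intervals $B_j$, and $\rho_z=\rho_0$ elsewhere. Taylor's formula gives
$$|g_z-\bar g-a_z|\le Cw^2\,\mathbf 1_{[4,T-2]}.$$

The joint densities of $P_z$ and $P_0$ are at $L_1$ distance $\|\rho_z-\rho_0\|_1\le Cmw$. Applying Lemma 2(3) under $P_0$, the density of $\xi$ under $P_z$ is therefore within $C(mw+Tw^2)=O(mrD^2)$ of $q_z$. The densities of $Y$ and $\eta$ are within $Cmw$ of their values under $P_0$. By Lemma 3, the resulting entropy errors are $O(mrD^2\log n)=o(m)$. ∎

We now compare displacements by whole periods with displacements by odd multiples of half a period. Let $Z\sim\mathrm{Bin}(D,\frac12)-D/2$. Let $\pi_0$ and $\pi_1$ be its laws conditional on being even and odd respectively, and let $\pi_{1/2}=(\pi_0+\pi_1)/2$. Since $\mathbb Ee^{i\theta Z}=\cos^D(\theta/2)$ and $D$ is even,
$$\int e^{i\theta x}\,(\pi_0-\pi_1)(dx)=2\,\mathbb Ee^{i(\theta+\pi)Z}=2\sin^D(\theta/2).\tag{1}$$
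In particular, the three laws share their first $D-1$ moments. For $v\in\{0,\frac12,1\}$, let $\bar q_v$ be the mean of $q_z$ when $z\sim\pi_v^{\otimes k}$.

**Lemma 5.** *Under each prior, $H(q_z)=H(\bar q_v)+o(m)$ with probability tending to one. Moreover,*
$$H(\bar q_{1/2})-\tfrac12\big(H(\bar q_0)+H(\bar q_1)\big)\ge cm.$$

*Proof.* The event $Y\in B_j$ contributes to $q_z$ a function that depends only on $z_j$. This function is supported on $[-2,2]$ and bounded by $Cr\ell$. The rest of $q_z$ does not depend on $z$. Hence $\bar q_{1/2}=(\bar q_0+\bar q_1)/2$, and independence gives
$$\mathbb E\|q_z-\bar q_v\|_1\le Cr\ell\sqrt k\le Cm/\sqrt k.$$
Since $k$ grows polynomially in $n$, Markov's inequality and Lemma 3 prove the first claim.

For the second claim, consider the test function
$$\zeta(t)=\mathbf 1_{\{t>3/10\}}\cos\big(2\pi(t+\Gamma(1))/r\big).$$
When $Y\in B_j$, the residual $X-\Gamma(1)-a_z(Y)$ exceeds $3/10$ exactly on the right cluster. There $\zeta$ takes the value $\cos(2\pi X/r-\pi z_j\psi_j(Y))$. By (1),
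$$\int\zeta\,(\bar q_0-\bar q_1)=\sum_j\int_{B_j}\sin^D\!\Big(\frac{\pi\psi_j(y)}2\Big)\int\kappa(x-\tfrac12)\,\rho_0(y-x)\cos\frac{2\pi x}r\,dx\,dy.$$

Let $\chi_1=\int\chi(t)\cos(2\pi t)\,dt>0$. The periodic factor in the inner integral has mean $r\chi_1\cos(2\pi y/r)$, so the inner integral equals this mean up to $O(r^2)$. On a flat top $\cos(2\pi y/r)\ge\cos(\pi/4)$, so the inner integral is at least $cr$. The factor $\sin^D$ is nonnegative, and it equals $1$ on a quarter of each $B_j$. It follows that
$$\int\zeta\,(\bar q_0-\bar q_1)\ge crk\ell\ge cm.$$

If the noise comes from the bulk, then $Y\in[-0.1,0.1]\cup[0.3,0.7]$. Such a value of $Y$ determines the cluster, so the residual is at most $1/5$ in absolute value. Hence $\int\zeta^2(\bar q_0+\bar q_1)\le Cm$.

Finally, $(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2$ on $[-1,1]$. Together with Cauchy–Schwarz, this gives
$$H(\bar q_{1/2})-\frac{H(\bar q_0)+H(\bar q_1)}2\ge\frac14\int\frac{(\bar q_0-\bar q_1)^2}{\bar q_0+\bar q_1}\ge\frac{(cm)^2}{Cm}.\qquad∎$$

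**Lemma 6.** *If $c_0$ is small enough, the three mixtures $\int P_z^n\,\pi_v^{\otimes k}(dz)$ are within $o(1)$ of each other in total variation.*

*Proof.* Since $f$ and $P_X$ are fixed, it suffices to consider the noise sample. The joint law of the counts $N_j$ in the intervals $B_j$ and the observations outside them does not depend on $z$.

Given these, the samples in different intervals are independent. Within $B_j$, the likelihood relative to the uniform law is $\prod_{i\le N_j}(1-\frac12Arz_j\psi_j(\eta_i))$. Expand this product. Its terms are orthogonal under the uniform law, because $\int\psi=0$. Terms of degree below $D$ in $z_j$ have the same mean under all three priors. So the squared $L_2$ distance between two of the mixed likelihoods is at most
$$4\sum_{i\ge D}\binom{N_j}{i}(Aw)^{2i}.$$

Now $\mathbb E\binom{N_j}i\le(2nr\ell)^i/i!$ and $nr\ell w^2=c_0^5D$. The expectation of the last display is therefore at most $4\sum_{i\ge D}(2eA^2c_0^5)^i$, which is below $5e^{-2D}$ for small $c_0$. Summing the resulting $L_1$ bounds over $j$ gives $Cke^{-D}\le Ck/n^2=o(1)$. ∎

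#### Proof of Theorem 1

By Lemma 5, there is $v\in\{0,1\}$ with $H(\bar q_{1/2})-H(\bar q_v)\ge cm$. By Lemmas 4 and 5, the score under the priors indexed by $\frac12$ and $v$ concentrates within $o(m)$ of two values that are at least $cm$ apart.

Suppose an estimator had error below $cm/4$ with probability above $2/3$ under every $P_z$. It would then distinguish the two mixtures with each error probability at most $1/3+o(1)$, contradicting Lemma 6. It remains to note that $m\asymp(n\log^2n)^{-\gamma/5}$. ∎

### 5.2 Decoupled Estimation Attains the Rate

**Theorem 2.** *For every $P\in\mathcal P$, the estimator of Section 3.2 satisfies*
$$|G_n-G(P)|\le Cn^{-\gamma/5}\log n$$
*with probability at least $1-\beta$.*

The bandwidths depend on neither $\alpha$ nor $L$, so one procedure attains the optimal exponent for all tails.

#### Proof of Theorem 2

Let $s=n^{-1/5}$, so that the regression bandwidth is $s^2$. If $p_Y(y)\ge s$, the window around $y$ has probability at least $s^3$. Lemma 2(1) and the bias–variance decomposition give
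$$\mathbb E|g_n(y)-g(y)|\le2Ls^2/p_Y(y)+C(ns^3)^{-1/2}\le Cs.$$
By Lemma 2(2), it follows that $\mathbb E\int\min\{|g_n-g|,p_Y\}\le Cs^\gamma$.

In the same way, $\mathbb E|f_n(x)-f(x)|\le Cs$ when $p_X(x)\ge s$. The remaining $x$ have probability at most $2s$, and $\mathbb Ef_n(x)^2\le C$ for all $x$. So $\mathbb E\int|f_n-f|\,p_X\le Cs$.

Let $q$ be the density of one of $X,Y,\eta,\xi$. Let $\tilde q$ be the density of the variable used in its place, conditional on the first half of the sample. Lemma 2(3–4) and the bounds above give $\mathbb E\|\tilde q-q\|_1\le Cs^\gamma$.

The same parts of Lemma 2, applied to constant shifts, give $\|q(\cdot+a)-q\|_1\le Cs^\gamma$ for $|a|\le s$. For $Y$, this follows from the bound for $\eta$ by convolution. So the conditional mean of the kernel estimate $\hat q$ is within $Cs^\gamma$ of $q$ in expected $L_1$ distance.

All four variables have bounded second moments. By Cauchy–Schwarz, the expected $L_1$ distance from $\hat q$ to its conditional mean is at most
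$$\Big(\pi\int(1+t^2)\,\mathbb E\operatorname{Var}\big(\hat q(t)\mid f_n,g_n\big)\,dt\Big)^{1/2}\le C(ns)^{-1/2}\le Cs^\gamma.$$

Finally, $\hat q\le C/s$, and the second moment of $\hat q$ has bounded expectation. Apply Markov's inequality, and then Lemma 3 with $M=n$. ∎

### 5.3 Lower Bound for Deciding the Direction

**Theorem 3.** *No $\beta$-sound procedure detects the score $cn^{-2/5}$. This holds even if the noise is known to lie in $[-\frac12,\frac12]$.*

We construct models in which subtracting the regression function creates dependence. They have $I(X;Y)=O(w^2)$ but $I(\xi;Y)\ge cw$.

**Construction.** In this subsection $w=c_0n^{-2/5}$. For a constant $M\ge2$ chosen below, the cause has the even density
$$\mu(x)=a_0\mu_0(x)+\frac wM\sum_{i:\ |iMw|\le1/5}\chi\big(M(x/w-iM)\big),$$
where $a_0=1-O(w)$ normalizes. The teeth have spacing $Mw$, width at most $w/(2M)$, and total mass of order $w$.

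Let $\varphi$ be smooth, odd and supported on $[-1,1]$, with $|\varphi|\le\frac14$ and $\varphi=\frac14$ on some interval. Let $\rho$ be a probability density that is the fourth power of a smooth even function, is supported on $[-\frac12,\frac12]$, and is a positive constant on $[-\frac14,\frac14]$.

Take maximal grids of spacing $4w$, with points $x_i\in[0.46,0.54]$ and $y_j\in[0.1,0.2]$. For sign vectors $\sigma,\nu$, put
$$f_\sigma(x)=w\sum_i\sigma_i\,\varphi\Big(\frac{x-x_i}w\Big),\qquad b_\nu(y)=w\sum_j\nu_j\,\psi\Big(\frac{y-y_j}w\Big).$$
Let $P_{\sigma\nu}\in\mathcal P$ have cause density $\mu$, function $f_\sigma$ and noise density $\rho+b_\nu$.

**Lemma 7.** *For a suitable constant $M$, we have $G(P_{\sigma\nu})\ge cw$ for all $\sigma,\nu$.*

*Proof.* If $|y|\le1/20$, the conditional density of $X$ is $\mu$, and $g(y)=0$. If $y=y_j+wt$ with $t\in[1,9/8]$, then
$$g(y)=\frac{w\nu_j\int x\,\mu(x)\,\psi(t-f_\sigma(x)/w)\,dx}{\rho(0)+O(w)}.$$
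The factor $\psi$ in the numerator is nonpositive, and it vanishes unless $x\ge0.45$. It is at most $-c$ on $\{f_\sigma=w/4\}$. This set has probability at least $c$, because $\varphi$ is odd. Hence $c_1w\le|g(y)|\le c_2w$, with constants that do not depend on $M$. These values of $y$ have total probability at least $c$.

Take $M\ge\max\{1/c_1,2c_2\}$. Subtracting such a value $g(y)$ moves every tooth into the set $S=\{t:|t|\le0.3,\ \mu(t)=0\}$. The conditional density of $X$ at these $y$ is at least $\mu/2$. Therefore $\mathbb P(\xi\in S)\ge cw$.

On the other hand, $\mathbb P(\xi\in S\mid Y=y)=0$ for $|y|\le1/20$. By Lemma 1 and data processing,
$$G=\mathbb E\,\mathrm{KL}(P_{\xi|Y}\,\|\,P_\xi)\ge\mathbb P(|Y|\le\tfrac1{20})\,\log\frac1{1-\mathbb P(\xi\in S)}\ge cw.\qquad∎$$

**Lemma 8.** *For every $\epsilon>0$, there is $c_0>0$ such that the uniform mixture of the laws $P_{\sigma\nu}^n$ is within $\epsilon$ of $(\mu\otimes\rho)^n$ in total variation.*

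*Proof.* Let $\rho_*=(1-w^3)\rho+\frac{w^3}2\mathbf 1_{[-1,1]}$ and $p_*=\mu\otimes\rho_*$. Since $nw^3\to0$, we may compare with $p_*^n$ instead.

Because $\rho$ is a fourth power, $|\rho'|+|\rho''|\le C\sqrt\rho$. For $|a|\le w$, Taylor's formula gives
$$(\rho+b_\nu)(y-a)-\rho_*(y)=-a\rho'(y)+b_\nu(y-a)+R_a(y),$$
where $|R_a|\le C(w^2\sqrt\rho+w^3)\mathbf 1_{[-1,1]}$. In $L_2(dy/\rho_*)$, the first two terms have norm $O(w)$ and disjoint supports, and $R_a$ has norm $O(w^{3/2})$. Bumps with different indices $j$ remain disjoint after shifts of size at most $w/4$. Consequently
$$\iint\frac{p_{\sigma\nu}\,p_{\sigma'\nu'}}{p_*}=1+\sum_i\sigma_i\sigma_i'\,u_i+\sum_j\nu_j\nu_j'\,v_j+O(w^{5/2}).$$
Here the $u_i$ are fixed, and the $v_j$ depend only on $\sigma,\sigma'$. All of them are $O(w^3)$, and each sum has $O(1/w)$ terms.

Raise this identity to the power $n$ and use $1+x\le e^x$. Average first over $\nu,\nu'$ and then over $\sigma,\sigma'$, using $\cosh x\le e^{x^2/2}$. The chi-square divergence of the mixture from $p_*^n$ is then at most
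$$\exp(Cn^2w^5+Cnw^{5/2})-1=\exp(Cc_0^5+Cc_0^{5/2})-1,$$
which tends to $0$ with $c_0$. ∎

#### Proof of Theorem 3

Let $Q_t\in\mathcal Q$ be given by $Y\sim\rho$ and $X=t\sin Y+\xi$, where $\xi\sim\mu$ is independent of $Y$. For small $t>0$ this law is identifiable. Indeed, given $X$ near $1/2$, the variable $Y$ has its full support. Given $X$ near its upper endpoint, $Y$ is confined to an arbitrarily short interval.

As $t\to0$, the law $Q_t$ tends to $\mu\otimes\rho$ in total variation. So under $\mu\otimes\rho$, a sound procedure outputs $X\to Y$ with probability at most $\beta$. By Lemma 8, it does so with probability at most $\beta+\epsilon$ under some $P_{\sigma\nu}$. Choose $\epsilon<1-2\beta$ and apply Lemma 7. ∎

### 5.4 An Optimal Decision Procedure

**Theorem 4.** *There is a $\beta$-sound procedure that detects the score $Cn^{-2/5}$.*

Put $\delta=n^{-1/2}$, $u_0=n^{-3/7}$ and $\Delta=n^{-2/5}$. We construct a test of the null hypothesis $\mathcal Q$ against $\{P\in\mathcal P:G(P)\ge C\Delta\}$. It first fits a backward model, and then checks whether the fitted locations agree with the regression function.

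Below, $p$ is the true joint density and $g(y)=\mathbb E[X\mid Y=y]$ under either hypothesis. "With high probability" means with probability tending to one uniformly. We use the following known result.

**Lemma 9** (Birgé, 2006; see also Baraud et al., 2017). *Let $\mathcal F$ be a finite family of densities. From $N$ i.i.d. draws from an arbitrary density $q$, one can select $\hat q\in\mathcal F$ such that, for each $t\ge1$, with probability at least $1-e^{-t}$,*
$$d_H^2(\hat q,q)\le C\Big(\min_{q'\in\mathcal F}d_H^2(q',q)+\frac{\log|\mathcal F|+t}N\Big).$$
*The constant $C$ is universal.*

For any two joint densities, the triangle inequality and $d_H(p_Y,q_Y)\le d_H(p,q)$ also give
$$\int p_Y(y)\,d_H^2\big(p(\cdot|y),q(\cdot|y)\big)\,dy\le4\,d_H^2(p,q).\tag{2}$$

#### 5.4.1 The test

**Step 0: supports.** Reject if some $|Y_i|>1$, and accept if some $|X_i|>1$. This step never errs. With high probability it settles the matter, unless the true law belongs to
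$$\mathcal R=\{R\in\mathcal P\cup\mathcal Q:\ R([-1,1]^2)\ge1-\delta\}.$$
So it suffices to bound the error of the remaining steps on $\mathcal R$. Each of them uses a separate quarter of the sample.

**Step 1: blocks.** Consider the dyadic intervals $B\subset[-1,1]$ of length $|B|\ge u_0$. Call $B$ *heavy* if it contains a fraction at least $4L|B|^2$ of the $Y_i$. The *blocks* are the maximal heavy intervals, and $E$ is their union.

Since $nu_0^2=n^{1/7}$, Chernoff's bound applies to all these intervals simultaneously. With high probability, the heavy ones have mass at least $2L|B|^2$, and the others have mass at most $8L|B|^2$. Each block has a parent that is not heavy, and $p_Y$ is $L$-Lipschitz. Therefore
$$L|B|\le p_Y\le18L|B|\ \text{ on each block }B,\qquad\mathbb P(Y\notin E)\le Cu_0.\tag{3}$$

**Step 2: global fit.** A member of $\mathcal R$ is determined to $L_1$ accuracy $C\delta$ by its direction and by $\delta$-approximations to three bounded Lipschitz functions on a fixed interval. Thus $\mathcal R$ has an $L_1$ net of radius $C\delta$ and size $e^{C/\delta}$. Since $d_H^2$ is at most the $L_1$ distance, Lemma 9 gives $\hat p$ with $d_H^2(\hat p,p)\le C_1\delta$, with high probability.

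Reject unless some member of $\mathcal Q\cap\mathcal R$ is within squared distance $C_1\delta$ of $\hat p$. Otherwise pick one, let $\lambda$ be its noise density, and put
$$\lambda_t=\lambda(\cdot-t),\qquad d(t)=d_H^2(\lambda_0,\lambda_t).$$
The function $\sqrt d$ is continuous, even and subadditive. The density $\lambda$ is Lipschitz and has mass at most $\delta$ outside $[-1-L,1+L]$, so
$$d(t)\le\|\lambda_0-\lambda_t\|_1\le C(|t|+\delta).\tag{4}$$

Under the null, this step does not reject. Moreover, (2) provides one $y$ at which the true and fitted conditional densities are close. All the true conditional densities are translates of one another. Hence there is a constant $s_0$ with $|s_0|\le2L$ and
$$d_H^2\big(p(\cdot|y),\lambda_{g(y)+s_0}\big)\le C\delta\quad\text{for all }y.\tag{5}$$

**Step 3: local fit.** Cut each block $B$ into cells $J$ of length between $\delta$ and $2\delta$. By (3), with high probability each cell receives at least $c|B|/\delta$ observations. Apply Lemma 9 to their $X$-values, with the family $\{\lambda_t:t\in\delta\mathbb Z,\ |t|\le4L\}$. Call the selected location $\theta_J$.

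Under the null, $g$ is Lipschitz. By (4), (5) and the convexity of $d_H^2$, the law of $X$ given $Y\in J$ is within squared distance $C\delta$ of $\lambda_{g(y)+s_0}$, for every $y\in J$. Take $t=2\log n$ in Lemma 9. For suitable constants, with high probability the function $g_1=g+s_0$ then satisfies
$$d(g_1(y)-\theta_J)\le\epsilon_B:=\frac{C_2\,\delta\log n}{|B|}\quad\text{whenever }y\in J\subset B.\tag{6}$$
By (5) and the triangle inequality, it also satisfies
$$d_H^2\big(\hat p,\ \hat p_Y(y)\lambda_{g_1(y)}(x)\big)\le C_3\delta.\tag{7}$$

Reject unless some $L$-Lipschitz function $g_1$ with $|g_1|\le3L$ satisfies (6) and (7). Otherwise pick one.

**Step 4: comparison with the regression.** Let $e=g-g_1$. Let $e_B$ and $s_B$ be the mean and standard deviation of $e$ under the uniform law on $B$. The next lemma is proved in Appendix B.

**Lemma 10.** *There are estimates $\hat e_B,\hat s_B$ such that, with probability at least $1-\beta/4$, for every block $B$,*
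$$|\hat e_B-e_B|+|\hat s_B-s_B|\le\omega_B:=C_4\,\Delta\,|B|^{-9/10}.$$

Let $b_B$ be the largest $b$ such that $d\le16\epsilon_B$ on $[0,b]$. It is finite, because $\epsilon_B=o(1)$ and $d(t)\to2$ as $t\to\infty$. Accept if there are numbers $s$ and $(t_B)$ such that, for every block,
$$\hat s_B\le b_B+\omega_B,\qquad|t_B-\hat e_B-s|\le\omega_B,\qquad d(t_B)\le4\epsilon_B.\tag{8}$$
Reject otherwise.

#### 5.4.2 Correctness of the test

The next lemma converts a good fit into a small score without losing a logarithm.

**Lemma 11.** *Let $P\in\mathcal P\cap\mathcal R$, and assume (3). Suppose that a function $g_2$ satisfies*
$$\int_Ep_Y(y)\,d_H^2\big(p(\cdot|y),\lambda_{g_2(y)}\big)\,dy\le C\delta\log n.$$
*Suppose also that, for some constant $s$, the function $v=g+s-g_2$ has uniform mean square at most $C\omega_B^2$ on each block. Then $G(P)\le C'\Delta$.*

*Proof.* Let $\phi(a,b)=a\log(a/b)-a+b\ge0$, and put
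$$\bar\lambda=\lambda_s+\Delta\mathbf 1_{[-2,2]},\qquad q(x,y)=p_Y(y)\bar\lambda(x-g(y)),\qquad\tilde p(x,y)=p_Y(y)\lambda_{g_2(y)}(x).$$
By Lemma 1, $\iint\phi(p,q)=G(P)+\int\phi(p_\xi,\bar\lambda)\ge G(P)$. So it suffices to bound $\iint\phi(p,q)$. Note that $q\ge\Delta p_Y$ when $|x|\le1$.

The region $y\notin E$ contributes at most
$$\int_{E^c}p_Y\log\frac C{\Delta p_Y}\le Cu_0\log n=o(\Delta).$$
To see the inequality, use $p_Y\log(1/p_Y)\le p_Y\log(1/z)+z$ with $z(y)=1/(n(1+y^2))$. Then apply Jensen's inequality, with $\mathbb EY^2\le C$ and $\mathbb P(Y\notin E)\le Cu_0$.

For $y\in E$ and $|x|\le1$, we have $p/q\le C/(u_0\Delta)\le n$ and $\tilde p/q\le1+L|v|/\Delta$. We claim that for $y\in E$ and all $x$,
$$\phi(p,q)\le C(\sqrt p-\sqrt{\tilde p})^2\log n+C\,|\tilde p-q|\log(2+|v|/\Delta).\tag{9}$$

If $|x|>1$, then $p=0$ and $\phi=q\le\tilde p+|\tilde p-q|$, which proves (9). If $|x|\le1$, start from the elementary bound
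$$\phi(p,q)\le C(\sqrt p-\sqrt q)^2\big(1+\log_+(p/q)\big).$$
When $p>\max\{q,4\tilde p\}$, use $(\sqrt p-\sqrt q)^2\le p\le4(\sqrt p-\sqrt{\tilde p})^2$. Otherwise use
$$\log_+(p/q)\le\min\{\log n,\ \log4+\log_+(\tilde p/q)\}$$
together with $(\sqrt p-\sqrt q)^2\le2(\sqrt p-\sqrt{\tilde p})^2+2|\tilde p-q|$. This proves (9).

The first term of (9) integrates to $O(\delta\log^2n)=o(\Delta)$. By (4), $\int|\tilde p-q|\,dx\le Cp_Y\cdot(|v|+\Delta)$. By (3) and Jensen's inequality, the second term therefore integrates to at most
$$C\Delta\int_Ep_Y\Big(1+\frac{|v|}\Delta\Big)^{10/9}\le C\Delta\sum_B|B|^2\Big(1+\frac{\omega_B}\Delta\Big)^{10/9}\le C\Delta\sum_B|B|\le C\Delta.\qquad∎$$

#### Proof of Theorem 4

We work on the events described in Steps 1–4. Together they have probability at least $1-\beta/2$.

*The null is accepted.* Steps 2 and 3 do not reject. Both $g+s_0$ and the chosen $g_1$ satisfy (6). Hence, for $y,y'\in B$,
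$$d(e(y)+s_0)\le4\epsilon_B,\qquad d(e(y)-e(y'))\le16\epsilon_B.$$
The function $d$ need not be monotone, since it can be small at multiples of the period of a comb. But $e$ is continuous, so the differences $e(y)-e(y')$ fill an interval around zero. Therefore $e$ oscillates by at most $b_B$ on $B$, and $s_B\le b_B$. By continuity again, $e_B$ is a value of $e$ on $B$. So (8) holds with $s=s_0$ and $t_B=e_B+s_0$.

*Acceptance implies a small score.* Let $P\in\mathcal P\cap\mathcal R$, and suppose that the test accepts. By (7) and (2),
$$\int p_Y(y)\,d_H^2\big(p(\cdot|y),\lambda_{g_1(y)}\big)\,dy\le C\delta.\tag{10}$$
By (8) and Lemma 10, the function $a=e+s-t_B$ has uniform mean square at most $C(b_B+\omega_B)^2$ on $B$. We define $g_2$ block by block.

- If $b_B<\omega_B$, put $g_2=g_1+t_B$. Then $d(g_2-g_1)\le4\epsilon_B$, and $g+s-g_2=a$ has mean square at most $C\omega_B^2$.
- If $b_B\ge\omega_B$, put $g_2=g+s$. Subadditivity of $\sqrt d$ gives $d(a)\le16\epsilon_B(1+|a|/b_B)^2$. So $d(g_2-g_1)=d(t_B+a)$ has mean at most $C\epsilon_B$ on $B$.

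Summing over blocks with (3) gives
$$\int_Ep_Y\,d(g_2-g_1)\le C\sum_B|B|^2\epsilon_B\le C\delta\log n.$$
Together with (10), this verifies the hypotheses of Lemma 11. Hence $G(P)\le C'\Delta$.

Finally, run this test and its mirror image, whose null is $\mathcal P$. Output $X\to Y$ if only $\mathcal Q$ is rejected, output $Y\to X$ if only $\mathcal P$ is rejected, and abstain otherwise. This procedure is $\beta$-sound and detects the score $2C'\Delta$. ∎

## 6 Final Remarks

The assumptions of Kpotufe et al. (2014) already yield polynomial rates, and their procedure estimates its score with the best possible exponent. The noise tail governs that exponent. It does not affect the smallest score at which the direction can be soundly detected.

Our results have limits. Theorems 1 and 2 differ by a logarithmic factor. Theorem 1 concerns the value of the score, and does not say that the sign of $G_n$ is unreliable below that accuracy. Theorem 3 uses soundness against models with arbitrarily small scores, so a promise that the score is large in either direction may permit a faster rate.

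The procedure of Theorem 4 is not computationally efficient, and it uses the known bound on the support of the cause. Finding an efficient version, and finding the detection rate when the cause also has a polynomial tail, remain open.

## A Omitted Proofs: Lemmas 2 and 3

*Proof of Lemma 2.* The density $p(x,y)=p_X(x)p_\eta(y-f(x))$ is $C$-Lipschitz and at most $C(1+|y|)^{-\alpha}$. It vanishes for $|x|>1$.

(1) Both $p_Y$ and $F(y)=\int xp(x,y)\,dx$ are $L$-Lipschitz, and $|g|\le1$. Now use
$$p_Y(y)\big(g(y)-g(y')\big)=F(y)-F(y')+g(y')\big(p_Y(y')-p_Y(y)\big).$$

(2) For $Z\in\{Y,\eta\}$, the tail and variance conditions give $\mathbb P(|Z|>t)\le Ct^{1-\bar\alpha}$. Hence $\int\min\{s,p_Z\}\le2st+Ct^{1-\bar\alpha}$. Take $t=s^{-1/\bar\alpha}$.

(3) The density of $X-g_1(Y)$ is $\int p(t+g_1(y),y)\,dy$, which is bounded because $\alpha>1$. For fixed $y$, the $L_1$ distance between $p(\cdot+g_1(y),y)$ and $p(\cdot+g_2(y),y)$ is at most $C|g_1(y)-g_2(y)|$. It is also at most $2p_Y(y)$. Integrate over $y$.

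(4) By the proof of (2),
$$\|p_\eta(\cdot+a)-p_\eta\|_1=2\int\big(p_\eta-p_\eta(\cdot+a)\big)_+\le2\int\min\{L|a|,p_\eta\}\le C|a|^\gamma.$$
Average over $a=f_1(X)-f(X)$ and apply Jensen's inequality. ∎

*Proof of Lemma 3.* Let $t=\|p-q\|_1/2$, which we may assume positive. Write $p=(1-t)s+tp'$ and $q=(1-t)s+tq'$, where $(1-t)s=\min\{p,q\}$. The entropy of either mixture exceeds the weighted mean of its components' entropies by an amount between $0$ and the binary entropy of $t$.

The densities $p',q'$ have suprema and second moments at most $M/t$. So their entropies lie between $-\log(M/t)$ and $\frac12\log(2\pi eM/t)$. Subtracting the two decompositions gives $|H(p)-H(q)|\le Ct\log(M/t)$, and this bound is increasing on $(0,2]$. ∎

## B Omitted Proofs: Section 5.4

*Proof of Lemma 10.* Condition on Steps 1–3, assume (3), and fix a block $B$ of length $u$. Under either hypothesis, $e$ is $(C/u)$-Lipschitz on $B$. For $\mathcal P$, this follows from Lemma 2(1). Also, $X-g_1(Y)$ has a bounded conditional second moment.

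Put $N=nu^{9/4}\ge n^{1/28}$, and split $B$ into $k=\lceil N^{2/5}\rceil$ equal bins. With high probability, every bin of every block receives at least $cnu^2/k=cu^{-1/4}N/k$ observations. Condition on the bin memberships.

Let $a_j$ be the mean of $X-g_1(Y)$ given that $Y$ lies in bin $j$. It is within $C/k$ of $e$ throughout that bin. Let $\Pi$ be the centering projection on $\mathbb R^k$, and put $S^2=\|\Pi a\|^2/k$. Then $k^{-1}\sum_ja_j$ is within $C/k$ of $e_B$, and $S$ is within $C/k$ of $s_B$.

Using a number of observations of order $N/k$ from each bin, form two independent vectors $U,V$ of bin averages. Their coordinates are independent, with means $a_j$ and variances at most $Ck/N$. The statistic $k^{-1}\sum_jU_j$ has variance at most $C/N$. The statistic $W=\langle\Pi U,\Pi V\rangle/k$ satisfies
$$\mathbb EW=S^2,\qquad\operatorname{Var}W\le C\big(S^2/N+k/N^2\big).$$
By Chebyshev's inequality, with probability at least $3/4$, the statistics $k^{-1}\sum_jU_j$ and $\sqrt{W_+}$ estimate $e_B$ and $s_B$ to within $CN^{-2/5}=C\Delta u^{-9/10}$.

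We have $u^{-1/4}\ge c\log(1/(\beta u))$. So, if the constant in the batch size is small enough, there are data for $C\log(1/(\beta u))$ independent repetitions. Taking medians reduces the failure probability to $\beta u/10$. The block lengths sum to at most $2$, so a union bound completes the proof. ∎
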